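\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sv}{\mathcal{V}}
\newcommand{\Sw}{\mathcal{W}}
\newcommand{\Sy}{\mathcal{Y}}
\newcommand{\Sz}{\mathcal{Z}}
\newcommand{\Swhat}{\widehat{\mathcal{W}}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{\LARGE \bf
Plane Rotations and the Exact Scalar Dual\\
for Robust Subspace Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Bharadwaj et al.\ that the largest
projection loss over a Grassmannian ball is the minimum of a scalar eigenvalue
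function. Rotating one basis vector at a time carries any subspace to a leading
eigenspace without lowering the Lagrangian. A path between the ball and its
complement meets the boundary, where the Lagrangian equals the loss. These two
observations give an optimal multiplier, and one inequality then gives
complementary slackness and uniqueness. All assertions of the theorem are
obtained, including those at repeated eigenvalues, with no convex relaxation,
convex duality or eigenspace perturbation theorem.
\end{abstract}

\section{INTRODUCTION}

Robust subspace tracking judges an estimate by its largest loss over a set of
plausible subspaces. In GeRoST~\cite{gerost}, this set is a chordal ball, so the
evaluation is a nonconvex problem on the Grassmannian. The main theorem of that
work~\cite[Thm.~4.2]{gerost} reduces it to a minimization over one multiplier.
The proof there passes through a semidefinite relaxation, whose exactness comes
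from an extreme-point argument of the kind used by Pataki~\cite{pataki}. Shen et
al.~\cite{shen} obtain a similar scalar dual for fair principal component
analysis from the convexity of a joint numerical range~\cite{auyeung}.
Chandrasekaran et al.~\cite[Sec.~2.3]{sections} derive convex reformulations of
problems with one equality constraint from connectedness of the sets of
Lagrangian maximizers.

This note avoids convex reformulation altogether. We take the largest multiplier
for which the Lagrangian is at most the optimal value \emph{on the ball}, and
show that the same bound holds \emph{off the ball}. The ideas used for this have
earlier sources. Monotone paths to a leading eigenspace, made of successive
rotations, were constructed by Venturi, Bandeira and Bruna~\cite{venturi} for
linear neural networks. Connected level sets are a classical substitute for
convexity in minimax theory~\cite{joo,ricceri}, and a related argument underlies
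Yuan's lemma on two quadratic forms~\cite{yuan,polik}.

Our contribution is to combine these ideas into an elementary proof of the whole
of~\cite[Thm.~4.2]{gerost}. The proof assumes the spectral theorem, the
intermediate value theorem, and the attainment of maxima on compact sets. It
invokes no result from the works cited above.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the
worst-case problem. Section~\ref{sec:dual} states the rotation lemma and the
theorem, and compares the argument with the earlier ones. The Appendix contains
the complete proofs.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Notation}

A symmetric matrix $A\in\R^{n\times n}$ has eigenvalues
$\mu_1(A)\geq\dots\geq\mu_n(A)$ and gap $\delta_d(A)=\mu_d(A)-\mu_{d+1}(A)$.
Given corresponding orthonormal eigenvectors $v_1,\dots,v_n$, we call
$\Sv_d(A)=\Span(v_1,\dots,v_d)$ a leading subspace. If $\delta_d(A)=0$, this
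subspace depends on the eigenbasis, and any choice is allowed.

\subsection{Grassmannian Geometry}

We write $\Gr(d,n)$ for the space of $d$-dimensional subspaces of $\R^n$ and
$P_{\Sw}$ for the orthogonal projector onto $\Sw$. This space is compact in the
chordal metric, given by
\begin{equation}\label{eq:chordal}
 d_c^2(\Sw,\Sv)=\tfrac12\|P_{\Sw}-P_{\Sv}\|_F^2=d-\tr(P_{\Sw}P_{\Sv}).
\end{equation}
For any orthonormal basis $u_1,\dots,u_d$ of $\Sw$,
\begin{equation}\label{eq:trace}
 \tr(AP_{\Sw})=\sum_{j=1}^d u_j^\top Au_j.
\end{equation}

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $1\leq k\leq d\leq n-1$. Fix an estimate $\Sy\in\Gr(k,n)$, a center
$\Swhat\in\Gr(d,n)$ and a radius $\rho>0$. We omit the time index and the
argument $\Sy$ from the notation of~\cite{gerost}, since neither varies. The loss
and the constraint slack of $\Sw\in\Gr(d,n)$ are
\begin{align*}
 f(\Sw)&:=\|(I-P_{\Sy})P_{\Sw}\|_F^2=d-\tr(P_{\Sy}P_{\Sw}),\\
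 s(\Sw)&:=\rho^2-d_c^2(\Sw,\Swhat)=\tr(P_{\Swhat}P_{\Sw})-d+\rho^2.
\end{align*}
Expanding the trace in an orthonormal basis of $\Sy$ shows that
$d-k\leq f\leq d$. The inner problem of GeRoST is
\begin{equation}\label{eq:inner}
 F:=\max_{\Sw\in\B}f(\Sw),\qquad \B:=\{\Sw: s(\Sw)\geq0\}.
\end{equation}
The ball $\B$ is nonempty and compact, so~\eqref{eq:inner} has a solution. Its
solutions are called inner maximizers.

\section{THE SCALAR DUAL}\label{sec:dual}

For $\lambda\geq0$, put $B_\lambda:=\lambda P_{\Swhat}-P_{\Sy}$ and
$\Sv_\lambda:=\Sv_d(B_\lambda)$. The Lagrangian of~\eqref{eq:inner} is a trace
plus a constant:
\begin{equation}\label{eq:lagrangian}
\begin{split}
 L_\lambda(\Sw)&:=f(\Sw)+\lambda s(\Sw)\\
 &\phantom{:}=d-\lambda(d-\rho^2)+\tr(B_\lambda P_{\Sw}).
\end{split}
\end{equation}
We need one fact about such functions.

\begin{lemma}[Ascent by rotations]\label{lem:ascent}
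Let $A$ be symmetric and $\Sv=\Sv_d(A)$. Every $\Sw\in\Gr(d,n)$ is joined to
$\Sv$ by a continuous path in $\Gr(d,n)$ along which $\Sz\mapsto\tr(AP_{\Sz})$ is
nondecreasing. Moreover,
\begin{equation}\label{eq:fan}
 \tr(AP_{\Sw})+\delta_d(A)\,d_c^2(\Sw,\Sv)\leq\tr(AP_{\Sv}).
\end{equation}
\end{lemma}

The path is essentially that of~\cite{venturi}. Inequality~\eqref{eq:fan} is
Ky Fan's maximum principle~\cite{fan} with the curvature term of Vu and
Lei~\cite{vulei}; here it follows from the path. The next statement
contains~\cite[Thm.~4.2]{gerost}.

\begin{theorem}[Exact dual and worst-case subspace]\label{thm:main}
Let
\[
 g(\lambda):=d-\lambda(d-\rho^2)+\sum_{j=1}^d\mu_j(B_\lambda).
\]
\begin{enumerate}
\item[(i)] The function $g$ has a minimum on $[0,\infty)$, equal to $F$. All
minimizers belong to $[0,k/\rho^2]$.
\item[(ii)] Let $\lambda^*$ be any minimizer of $g$ and $\Sw^*$ any inner
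maximizer. Then $\Sw^*$ maximizes $\tr(B_{\lambda^*}P_{\Sw})$ over $\Gr(d,n)$,
and
\[
 s(\Sw^*)\geq0,\qquad \lambda^*s(\Sw^*)=0.
\]
If $\delta_d(B_{\lambda^*})>0$, then $\Sv_{\lambda^*}$ is the only maximizer of
this trace and the only inner maximizer.
\item[(iii)] If $\bar\lambda>1$ and $d_c(\Sv_{\bar\lambda},\Swhat)=\rho$, then
$\bar\lambda$ minimizes $g$, and $\Sv_{\bar\lambda}$ is the only inner maximizer.
\end{enumerate}
\end{theorem}

\begin{remark}[The threshold]
Part~(iii) is stated for $\bar\lambda>2$ in~\cite{gerost}, although the gap bound
given there also covers $\bar\lambda>1$. It fails at $\bar\lambda=1$. Take $n=2$,
$k=d=1$, $\Sy=\Swhat$ and $\rho<1$. Both lines at distance $\rho$ from $\Swhat$
are inner maximizers, and both are leading subspaces of $B_1=0$.
\end{remark}

The proof in~\cite{gerost} also supplies the facts that justify a bisection
search for $\bar\lambda$. They are not part of the theorem and our proof does not
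use them, but they follow from the same inequality.

\begin{corollary}[Bisection]\label{cor:bisect}
On $(1,\infty)$, the function $\lambda\mapsto d_c(\Sv_\lambda,\Swhat)$ is
continuous, nonincreasing, and at most $\sqrt k/(\lambda-1)$.
\end{corollary}

\subsection{Comparison with earlier arguments}

\textit{Semidefinite relaxation}: The argument of~\cite{gerost} enlarges the set
of projectors to its convex hull, determines the extreme points of the
constrained relaxation, constructs a strictly feasible matrix, and applies
Slater's theorem. For~(iii), it uses the Weyl and Davis--Kahan theorems and
differentiates $g$. Lemma~\ref{lem:ascent} and one boundary crossing replace the
first group of steps. Evaluating $g$ at $\bar\lambda$ and counting dimensions
replace the second.

\textit{Joint numerical range}: The argument of~\cite{shen} could be adapted
to~\eqref{eq:inner}. It rests on the convexity theorem of~\cite{auyeung}, which
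carries the main difficulty, together with Sion's minimax theorem and Ky Fan's
principle. Convexity can fail for $n=2$, so that case is treated separately.
Lemma~\ref{lem:ascent} concerns a single matrix and holds in every dimension.

\textit{Connected sets of maximizers}: To use the criterion
of~\cite[Sec.~2.3]{sections}, one must prove it, describe all trace maximizers at
a repeated eigenvalue, and show that they form a connected set. One must then pass
from a concave value function to an attained multiplier for the inequality
constraint. Our proof uses one arbitrary leading subspace for each $\lambda$, so
repeated eigenvalues need no attention. It takes no limit of subspaces, and the
multiplier is defined directly.

\section{CONCLUSION}

The exact scalar dual for GeRoST follows from a path of at most $d$ plane
rotations and the intermediate value theorem. The same path gives the eigenvalue
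formula for the dual function and the inequality behind uniqueness. The worst-case
subspace problem can therefore be analyzed entirely on the Grassmannian.

\appendix

\emph{Proof of Lemma~\ref{lem:ascent}.}
Let $v_1,\dots,v_n$ be the eigenbasis defining $\Sv$, and write $\mu_j=\mu_j(A)$.
For $j=d,d-1,\dots,1$, choose a unit vector $u_j\in\Sw$ orthogonal to the $d-1$
vectors
\begin{equation}\label{eq:frame}
 v_1,\dots,v_{j-1},\ u_{j+1},\dots,u_d,
\end{equation}
and choose its sign so that $u_j^\top v_j\geq0$. This is possible because
$\dim\Sw=d$. By construction, the list~\eqref{eq:frame} is orthonormal and $v_j$
is also orthogonal to it.

Starting from the basis $u_1,\dots,u_d$ of $\Sw$, we turn $u_j$ into $v_j$ for
$j=1,\dots,d$ in order, holding~\eqref{eq:frame} fixed. If $u_j=v_j$, nothing
moves. Otherwise $u_j=u(\alpha)$ for some $\alpha\in(0,\pi/2]$, where
\[
 u(\theta)=v_j\cos\theta+z\sin\theta
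\]
and $z\in\Span(u_j,v_j)$ is a unit vector orthogonal to $v_j$. The vector $z$ is
orthogonal to~\eqref{eq:frame}, so the moving basis stays orthonormal. In
particular $z\in\Span(v_{j+1},\dots,v_n)$, which gives $z^\top Az\leq\mu_j$. Hence
\[
 u(\theta)^\top Au(\theta)=\mu_j-(\mu_j-z^\top Az)\sin^2\theta
\]
does not decrease as $\theta$ goes from $\alpha$ to $0$. By~\eqref{eq:trace},
these rotations form the required path.

Now let $A'=A-\delta_d(A)P_{\Sv}$. It has the eigenvectors $v_1,\dots,v_n$, with
eigenvalues still in nonincreasing order. The first assertion, applied to $A'$,
gives $\tr(A'P_{\Sw})\leq\tr(A'P_{\Sv})$. By~\eqref{eq:chordal}, this
is~\eqref{eq:fan}.
\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
By~\eqref{eq:trace}, \eqref{eq:lagrangian} and~\eqref{eq:fan}, all $\lambda\geq0$
and $\Sw\in\Gr(d,n)$ satisfy
\begin{equation}\label{eq:key}
 g(\lambda)=L_\lambda(\Sv_\lambda)
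 \geq L_\lambda(\Sw)+\delta_d(B_\lambda)\,d_c^2(\Sw,\Sv_\lambda).
\end{equation}
Thus $g(\lambda)=\max L_\lambda$. Since $L_\lambda\geq f$ on $\B$, we have
$g(\lambda)\geq F$.

(i) Consider the set
\[
 \Lambda:=\{\lambda\geq0: L_\lambda(\Sw)\leq F\text{ for all }\Sw\in\B\}.
\]
It contains $0$, and it is closed because each $L_\lambda(\Sw)$ is affine in
$\lambda$. For $\lambda\in\Lambda$,
\[
 d-k+\lambda\rho^2\leq L_\lambda(\Swhat)\leq F\leq d.
\]
So $\Lambda\subseteq[0,k/\rho^2]$, and $\Lambda$ has a largest element
$\lambda_0$.

Let $\Sw\notin\B$ and $\lambda>\lambda_0$. As $\lambda\notin\Lambda$, some
$\Sw'\in\B$ has $L_\lambda(\Sw')>F$. Follow the path of Lemma~\ref{lem:ascent}
from $\Sw'$ up to $\Sv_\lambda$, and then the reversed path down to $\Sw$. Since
$s(\Sw')\geq0>s(\Sw)$, we pass a subspace $\Sz$ with $s(\Sz)=0$. It lies on one of
the two ascending paths, so
\[
 \min\{L_\lambda(\Sw),L_\lambda(\Sw')\}\leq L_\lambda(\Sz)=f(\Sz)\leq F.
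\]
This forces $L_\lambda(\Sw)\leq F$. Letting $\lambda\downarrow\lambda_0$ with
$\Sw$ fixed gives $L_{\lambda_0}(\Sw)\leq F$. The same bound holds on $\B$ because
$\lambda_0\in\Lambda$. Therefore $g(\lambda_0)=F$. Any minimizer $\lambda^*$
satisfies $L_{\lambda^*}\leq g(\lambda^*)=F$, and so lies in
$\Lambda\subseteq[0,k/\rho^2]$.

(ii) Feasibility gives $s(\Sw^*)\geq0$, and hence
\[
 F\leq F+\lambda^*s(\Sw^*)=L_{\lambda^*}(\Sw^*)\leq g(\lambda^*)=F.
\]
Thus $\lambda^*s(\Sw^*)=0$ and $\Sw^*$ maximizes $L_{\lambda^*}$, or equivalently
the trace in~\eqref{eq:lagrangian}. If $\delta_d(B_{\lambda^*})>0$,
then~\eqref{eq:key} shows that $\Sv_{\lambda^*}$ is the only such maximizer, so
$\Sw^*=\Sv_{\lambda^*}$.

(iii) Since $s(\Sv_{\bar\lambda})=0$, we have
$g(\bar\lambda)=f(\Sv_{\bar\lambda})\leq F$, so $\bar\lambda$ minimizes $g$.
By~(ii), it remains to check that the gap is positive. For unit $x$, the value
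$x^\top B_\lambda x$ is at least $\lambda-1$ on $\Swhat$ and at most $0$ on
$\Swhat^\perp$. Let $v_1,\dots,v_n$ be an ordered eigenbasis of $B_\lambda$.
Counting dimensions, $\Span(v_d,\dots,v_n)$ contains a unit vector of $\Swhat$,
and $\Span(v_1,\dots,v_{d+1})$ contains a unit vector of $\Swhat^\perp$. Hence
$\mu_d(B_\lambda)\geq\lambda-1$ and $\mu_{d+1}(B_\lambda)\leq0$, so
\begin{equation}\label{eq:gap}
 \delta_d(B_\lambda)\geq\lambda-1\qquad(\lambda\geq0).
\end{equation}
The right side is positive at $\bar\lambda$.
\hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:bisect}.}
Let $1<\lambda<\nu$. Add~\eqref{eq:key} for the pairs $(\lambda,\Sv_\nu)$ and
$(\nu,\Sv_\lambda)$, and use~\eqref{eq:gap}, to get
\[
 (\lambda+\nu-2)\,d_c^2(\Sv_\lambda,\Sv_\nu)
 \leq(\nu-\lambda)\bigl(s(\Sv_\nu)-s(\Sv_\lambda)\bigr).
\]
The left side is nonnegative, which gives monotonicity. The right side is at most
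$(\nu-\lambda)d$, which gives continuity. Finally, put
$r=d_c(\Sv_\lambda,\Swhat)$. Taking $\Sw=\Swhat$ in~\eqref{eq:key} and
using~\eqref{eq:gap}, the Cauchy--Schwarz inequality and~\eqref{eq:chordal}, we
obtain
\[
 (2\lambda-1)r^2\leq\tr\bigl(P_{\Sy}(P_{\Swhat}-P_{\Sv_\lambda})\bigr)
 \leq\sqrt{2k}\,r.
\]
Thus $r\leq\sqrt{2k}/(2\lambda-1)\leq\sqrt k/(\lambda-1)$.
\hfill$\square$

\end{document}
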